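# Sharp error bounds for penalty methods with weakly convergent, nearly feasible constraint approximations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the penalty method and its regularized version for generalized variational inequalities in infinite dimensional reflexive Banach spaces, when the approximate feasible sets converge to the feasible set $D$ only weakly. In place of the compactness-type condition that Su and Zhao impose on the cost mappings, we assume that the approximate sets asymptotically exceed $D$ by at most $\delta$. For $\delta=0$, weak limit points of the iterates are solutions, for all such approximations and all bounded generalized pseudomonotone mappings, if and only if $D$ contains no sequence tending to infinity with weakly null directions. For such $D$ and a strongly monotone Lipschitz mapping on a Hilbert space, the worst limiting error satisfies $\int_0^1\mathrm{err}(\delta)^4\delta^{-2}\,d\delta<\infty$. Conversely, every nondecreasing function passing this test is a lower bound for the error of some fixed problem. For bounded $D$ in a reflexive space, and mappings that are strongly monotone and Lipschitz at the solution, we determine the worst error over all problems, up to constants, by Banach–Saks numbers of the dual. It has order $\delta^{1/(p+2)}$ in $\ell_p$, and in some reflexive spaces it does not tend to zero.

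*Keywords:* Generalized variational inequality, penalty method, weak Mosco convergence, error bound, Banach–Saks property.

*2020 MSC:* 47J20, 49J40, 49J45, 46B20.

## 1. Introduction

The data of a variational inequality are often accessible only through approximations, and penalty methods allow one to work with these directly. The accuracy that can be reached depends on the sense in which the approximations converge.

Let $D$ be a nonempty closed convex subset of a real infinite dimensional reflexive Banach space $E$, and let $G:E\to2^{E^*}$. The generalized variational inequality (GVI) asks for $x^*\in D$ and $g^*\in G(x^*)$ with

$$\langle g^*,y-x^*\rangle\ge0\qquad\forall y\in D.\tag{1.1}$$

In the non-stationary setting, $G$ is replaced by mappings $G_k$, and $D$ by sets $X_k$ with penalty functions $P_k$. The regularized penalty method looks for $x^k\in X_k$ and $g^k\in G_k(x^k)$ with

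$$\langle g^k,v-x^k\rangle+\tau_k[P_k(v)-P_k(x^k)]+\varepsilon_k[\mu_k(v)-\mu_k(x^k)]\ge0\qquad\forall v\in X_k.\tag{1.2}$$

The plain penalty method is the case $\varepsilon_k=0$.

The convergence theory that goes back to Mosco [14] requires every point of $D$ to be a norm limit of approximately feasible points; see [8, 9, 13] for recent results. This is usually the difficult hypothesis to verify [13]. For strongly monotone Lipschitz mappings, a two-sided error $\delta$ in the feasible set causes an error $O(\delta^{1/2})$ in the solution [2, 7]. Following Konnov [10, 11], Su and Zhao [17] proved convergence of (1.2) when the points of $D$ are merely weak limits. In exchange, their condition (A₂) requires, along a subsequence with $g^k\xrightarrow{w}\bar g\in G(\bar x)$, that

$$\limsup_{k\to\infty}\langle g^k,y^k-x^k\rangle\le\langle\bar g,\bar y-\bar x\rangle\tag{1.3}$$

for arbitrary $x^k\xrightarrow{w}\bar x$ and $y^k\xrightarrow{w}\bar y$ in $X_k$. Even the identity mapping of $\ell_2$ violates (1.3), as $x^k=e_k$, $y^k=2e_k$ shows.

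Our aim is to find out how much of their result survives without (A₂). We assume instead that the approximate sets exceed $D$ by at most $\delta$, and we assume no norm estimate in the other direction. Section 3 characterizes the sets $D$ for which $\delta=0$ allows (A₂) to be weakened to generalized pseudomonotonicity. Sections 4 and 5 concern mappings that are strongly monotone and Lipschitz at the solution. For the sets of Section 3 in a Hilbert space, an integral test describes exactly which error rates can occur. The critical exponent is $1/4$, or $1/3$ when $g^*=0$, and no concordance rule for the parameters improves it. For bounded sets in reflexive spaces, we obtain matching upper and lower bounds for the worst error. We know of no earlier error estimates under weak approximation of the feasible set.

## 2. Preliminaries

We write $B$ and $B^*$ for the closed unit balls of $E$ and $E^*$. A polytope is the convex hull of a finite set. The duality mapping $J=\partial(\frac12\|\cdot\|^2)$ is maximal monotone and satisfies $\langle j-j',x-x'\rangle\ge(\|x\|-\|x'\|)^2$ for $j\in J(x)$, $j'\in J(x')$.

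We use two standard consequences of reflexivity [6]. A point in the weak closure of a bounded set is the weak limit of a sequence from that set. Each separable closed subspace carries a norm $|\cdot|_w\le\|\cdot\|$ that induces the weak topology on its bounded subsets.

**Definition 2.1.** Let $X_k\subset E$ be closed and convex, let $P_k:X_k\to[0,\infty)$ be convex and lower semicontinuous, and put $D_k=\{x\in X_k:P_k(x)=0\}$. We call $\{(X_k,P_k)\}$ an *approximation of $D$* if:

(M₁) every point of $D$ is the weak limit of a sequence $y^k\in D_k$;

(M₂) if $v^k\in X_k$, $P_k(v^k)\to0$ and $v^k\xrightarrow{w}v$ along a subsequence, then $v\in D$.

It has *excess at most $\delta$* if $\limsup\operatorname{dist}(v^k,D)\le\delta$ whenever, along a subsequence, $v^k\in X_k$ is bounded and $P_k(v^k)\to0$.

Conditions (M₁) and (M₂) are what (A₁) and (B₁)–(B₃) provide in [17]. For $P_k=0$ they say that $\{X_k\}$ is *weakly Mosco convergent* to $D$. If the excess is at most $\delta$, then for each $x\in D$ there are sequences with

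$$y^k\in D_k,\quad\hat y^k\in D,\quad y^k\xrightarrow{w}x,\quad\limsup\|\hat y^k-y^k\|\le\delta.\tag{2.1}$$

**Remark 2.2.** In finite dimensions, (M₂) forces the excess to be zero. In $\ell_2$, the segments $X_k=[e_1,e_{k+1}]$ are weakly Mosco convergent to $D=[0,e_1]$ with excess $1$. For the identity mapping, their solutions $(e_1+e_{k+1})/2$ converge weakly to $e_1/2$, whereas $x^*=0$. Thus (A₂) cannot simply be omitted.

Throughout, the parameters of (1.2) satisfy the following condition.

(R) $0<\tau_k\to\infty$ and $0\le\varepsilon_k\to0$. The functions $\mu_k:E\to[0,\infty)$ are convex, and $\sup_k\mu_k$ is bounded on bounded sets.

Every solution of (1.2) then satisfies

$$\langle g^k,v-x^k\rangle+\varepsilon_k\mu_k(v)\ge\tau_kP_k(x^k)\ge0\qquad\forall v\in D_k.\tag{2.2}$$

The next condition is invariant under translations and holds for all bounded sets. It appears in the theory of well-positioned and finitely well-positioned sets [1, 12].

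(N) There is no sequence $y^k\in D$ with $\|y^k\|\to\infty$ and $y^k/\|y^k\|\xrightarrow{w}0$.

For a nonempty finite set $\Phi\subset B^*$, write $|x|_\Phi=\max_{\phi\in\Phi}|\langle\phi,x\rangle|$.

**Lemma 2.3.** *If* (N) *holds, there is $\Phi$ such that $\{x\in D:|x|_\Phi\le s\}$ is bounded for every $s$.*

*Proof.* Let $S_n=\{y/\|y\|:y\in D,\ \|y\|\ge n\}$. Suppose that $0$ lies in the weak closure of every $S_n$. Then each $S_n$ contains a weakly null sequence. These sequences span a separable subspace, so using $|\cdot|_w$ we can select $u^n\in S_n$ with $u^n\xrightarrow{w}0$. This contradicts (N). Hence there are $n$, $\Phi$ and $c>0$ with $|y|_\Phi\ge c\|y\|$ for all $y\in D$ of norm at least $n$. □

The following lemma will produce approximations with prescribed solutions.

**Lemma 2.4.** *Let $D=\overline{\operatorname{conv}}\,Y$ be bounded and separable, and let $C_k$ be convex subsets of one ball. Suppose that each point of $Y$ is the weak limit of a sequence with $y^k\in C_k$ for large $k$. Let $z^k\in C_k$ converge weakly to a point of $D$. Then there are polytopes $K_k$, weakly Mosco convergent to $D$, with $z^k\in K_k\subset C_k$.*

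*Proof.* Let $a_1$ be the weak limit of $z^k$, and let $a_2,a_3,\ldots\in\operatorname{conv}Y$ be dense in $D$. By convexity there are $y_i^k\in C_k$ with $y_i^k\xrightarrow{w}a_i$ as $k\to\infty$, and we take $y_1^k=z^k$. Use $|\cdot|_w$ on the closed span of these points. Choose $n_k\to\infty$ so slowly that $\max_{i\le n_k}|y_i^k-a_i|_w\to0$, and put $K_k=\operatorname{conv}\{y_i^k:i\le n_k\}$.

In the norm $|\cdot|_w$, the distance from points of $K_k$ to $D$ tends to zero uniformly, and the distance from each point of $D$ to $K_k$ tends to zero. All these sets lie in one ball and $D$ is weakly closed, so (M₁) and (M₂) follow. □

## 3. Convergence of the penalty method

We first treat approximations of excess zero. The assumption on the mappings is as follows.

(A) If $x^k\in X_k$, $g^k\in G_k(x^k)$ and $x^k\xrightarrow{w}\bar x$ along a subsequence, then $g^k$ is bounded along it. If, moreover, $g^k\xrightarrow{w}\bar g$ and $\limsup\langle g^k,x^k-\bar x\rangle\le0$, then $\bar g\in G(\bar x)$, and (1.3) holds for all $y^k\in X_k$ converging to $\bar y$ *in norm*.

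This weakens (A₂) of [17]. It holds when $G_k=G$ is bounded on bounded sets and generalized pseudomonotone in the sense of Browder and Hess [3]. That class includes the bounded maximal monotone mappings, and in particular $J$.

**Theorem 3.1.** *The following assertions about $D$ are equivalent.*

(i) *Condition* (N) *holds.*

(ii) *Every approximation of $D$ of excess zero satisfies $\operatorname{dist}(x,D_k)\to0$ for all $x\in D$.*

(iii) *For every approximation of $D$ of excess zero, and under* (A) *and* (R)*, each weak limit point of any sequence of solutions of* (1.2) *solves* (1.1)*.*

*Proof.* (i)⇒(ii). Suppose that (ii) fails. After a translation and passage to a subsequence, $0\in D$ and $\operatorname{dist}(0,D_k)\ge3\theta>0$. By separation there are $f_k\in B^*$ with $\langle f_k,y\rangle\ge3\theta$ on $D_k$. We may assume that $f_k\xrightarrow{w}f$. Put $h_k=f_k-f$, and add $f$ to the set $\Phi$ of Lemma 2.3.

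Starting from $x_0=0$, we construct $x_n\in D$ and $k_1<k_2<\cdots$ such that

$$|x_n|_\Phi<\theta,\qquad\langle h_{k_i},x_n\rangle>\theta\quad(1\le i\le n).\tag{3.1}$$

Given $x_n$, apply (2.1) with $x=x_n$ and $\delta=0$. Then $\hat y^k\xrightarrow{w}x_n$, so $\hat y^k$ satisfies the inequalities (3.1) for large $k$. Also,

$$\liminf\langle h_k,\hat y^k\rangle=\liminf\langle f_k-f,y^k\rangle\ge3\theta-\langle f,x_n\rangle>2\theta.$$

We may therefore take $k_{n+1}$ large and $x_{n+1}=\hat y^{k_{n+1}}$.

By Lemma 2.3, the sequence $\{x_n\}$ is bounded. Any weak limit point $x_\infty$ satisfies $\langle h_{k_i},x_\infty\rangle\ge\theta$ for all $i$, which contradicts $h_k\xrightarrow{w}0$.

(ii)⇒(iii). Let $x^k\xrightarrow{w}\bar x$ along a subsequence. By (A) we may assume that $g^k\xrightarrow{w}\bar g$. For $y\in D$, choose $y^k\in D_k$ with $y^k\to y$. Then (2.2) gives

$$P_k(x^k)\to0,\qquad\liminf\langle g^k,y^k-x^k\rangle\ge0.$$

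Hence $\bar x\in D$ by (M₂). The choice $y=\bar x$ yields $\limsup\langle g^k,x^k-\bar x\rangle\le0$. Now (A) shows that $\bar g\in G(\bar x)$ and $\langle\bar g,y-\bar x\rangle\ge0$ for all $y\in D$.

(iii)⇒(i). Suppose that (N) fails, and translate so that $0\in D$. There are unit vectors $u^k\xrightarrow{w}0$ and numbers $r_k\to\infty$ with $r_ku^k\in D$. Take norming functionals of $u^k$, pass to a weakly convergent subsequence, and subtract its limit. This gives $h_k\xrightarrow{w}0$ with $\|h_k\|\le2$ and $\langle h_k,u^k\rangle\to1$.

Fix $a\in D\setminus\{0\}$ and $f\in B^*$ with $\langle f,a\rangle=\|a\|$. Set $P_k=0$ and

$$X_k=\{x\in D:\langle4f+h_k,x-a\rangle\ge0\}.$$

These sets contain $a$. For $x\in D$ and $t>4\|x-a\|$, the points $y^k=(1-t/r_k)x+tu^k$ lie in $D$ for large $k$ and converge weakly to $x$. Moreover,

$$\langle4f+h_k,y^k-a\rangle\to4\langle f,x-a\rangle+t>0.$$

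So we have an approximation of excess zero.

Take $G_k=G=J$ and $\varepsilon_k=0$. A point $x^k$ of least norm in $X_k$ solves (1.2), and $\|x^k\|\le\|a\|$. Thus $4\langle f,x^k\rangle\ge2\|a\|+\langle h_k,a\rangle$. The bounded sequence $\{x^k\}$ therefore has weak limit points, all of norm at least $\|a\|/2$. The only solution of (1.1) is $0$, so (iii) fails. □

**Remark 3.2.** Theorem 3.1 concerns the passage to the limit. Existence and boundedness of the iterates must be secured separately, as in [10, 17].

For bounded $D$, assertion (ii) also follows from the classical fact that $D$ is the closed convex hull of its strongly exposed points [6]. We claim no novelty for that case; see [5, 16] for earlier work on weak convergence of convex sets. The failure of (iii) for $D=H_0^1(\Omega)$ is familiar from the "strange term" of Cioranescu and Murat [4]. The theorem identifies all sets whose inner approximations can produce such an effect.

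## 4. Error bounds in Hilbert spaces

We now allow a positive excess. The next assumption and lemma apply in every reflexive space.

(G) The pair $(x^*,g^*)$ solves (1.1), and there are $0<\alpha\le L$ such that, for all $x\in E$ and $g\in G(x)$,

$$\langle g-g^*,x-x^*\rangle\ge\alpha\|x-x^*\|^2,\qquad\|g-g^*\|\le L\|x-x^*\|.$$

Every strongly monotone Lipschitz mapping on a Hilbert space satisfies (G). In this section and the next, the approximate mappings are assumed to satisfy $G_k(x)\subset G(x)+\eta_kB^*$ with $\eta_k\to0$.

Call $r$ an *error at level $\delta$* if $r=\limsup\|x^k-x^*\|$ for a sequence of solutions of (1.2), obtained from some such $G_k$, some parameters satisfying (R), and some approximation of excess at most $\delta$. Let $\mathrm{err}(\delta)$ be the supremum of these errors. It is nondecreasing in $\delta$ and depends only on the problem $(D,G)$. We write $\gamma=\|g^*\|$, and in proofs we translate so that $x^*=0$.

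**Lemma 4.1.** *Suppose that* (G) *holds with $x^*=0$, and let $r$ be an error at level $\delta$. Then $r<\infty$. Along a subsequence of the corresponding approximation, there are $f\in E^*$ and $h_k\xrightarrow{w}0$ with $\|f\|\le\gamma+Lr$ and $\limsup\|h_k\|\le2Lr$ such that*

$$\liminf\langle h_k,y^k\rangle\ge\alpha r^2-\gamma\delta-\langle f,x\rangle\quad\text{whenever }y^k\in D_k,\ y^k\xrightarrow{w}x.\tag{4.1}$$

*Proof.* Write $g^k=g^*+d^k$. Then

$$\|d^k\|\le L\|x^k\|+\eta_k,\qquad\langle d^k,x^k\rangle\ge\alpha\|x^k\|^2-\eta_k\|x^k\|.$$

Testing (2.2) with a bounded sequence from $D_k$ gives $\alpha\|x^k\|^2+\tau_kP_k(x^k)\le C(1+\|x^k\|)$. Hence $x^k$ is bounded and $P_k(x^k)\to0$. Since $g^*$ is nonnegative on $D$, the bound on the excess yields $\liminf\langle g^*,x^k\rangle\ge-\gamma\delta$.

Pass to a subsequence with $\|x^k\|\to r$ and $d^k\xrightarrow{w}d$. Put $f=g^*+d$ and $h_k=d^k-d$. The norm bounds are immediate, and (2.2) gives

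$$\liminf\langle f+h_k,y^k\rangle\ge\liminf\langle g^k,x^k\rangle\ge\alpha r^2-\gamma\delta.\qquad\square$$

**Theorem 4.2.** *Let $E$ be an infinite dimensional Hilbert space, and let $m\in\{3,4\}$.*

(i) *Suppose that* (N) *and* (G) *hold, and that $g^*=0$ if $m=3$. Then*

$$\int_0^1\frac{\mathrm{err}(\delta)^m}{\delta^2}\,d\delta<\infty.$$

(ii) *Let $\omega:(0,1]\to[0,\infty)$ be nondecreasing with $\int_0^1\omega(\delta)^m\delta^{-2}\,d\delta<\infty$. Then there is a problem with bounded $D$, $G(x)=x+g^*$, $\|g^*\|=m-3$ and $x^*=0$ for which $\mathrm{err}\ge\omega$ on $(0,1]$.*

*More precisely, for each $\delta\in(0,1]$ there are polytopes $K_k\subset D+\delta B$, weakly Mosco convergent to $D$, with the following property. For $X_k=K_k$, $P_k=0$, $G_k=G$ and any parameters satisfying* (R)*, the solutions of* (1.2) *converge weakly to a point of norm at least $\omega(\delta)$.*

*Proof.* (i) For $s\ge0$, define

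$$\rho_\Phi(s)=\sup\{\|x\|:x\in D,\ |x|_\Phi\le s\},\qquad\rho(s)=\inf_\Phi\rho_\Phi(s).$$

The function $\rho$ is nondecreasing, and it is finite by Lemma 2.3. Put $F(s)=\rho(s)^2+(\rho(3)+1)s$.

Let $r>0$ be an error at level $\delta\in(0,1]$, and let $s\in[0,1]$. We claim that

$$\gamma\delta+(\gamma+Lr)s\le\frac{\alpha r^2}{2}\quad\Longrightarrow\quad F(s+2\delta)-F(s)\ge\Big(\frac{\alpha r}{4L}\Big)^2.\tag{4.2}$$

Take $f$ and $h_k$ from Lemma 4.1, and let $\Phi$ contain $f/(\gamma+Lr)$. Restricting to such $\Phi$ does not change $\rho$. For $x\in D$ with $|x|_\Phi\le s$, take $y^k$ and $\hat y^k$ from (2.1). By (4.1), $\liminf\langle h_k,y^k-x\rangle\ge\alpha r^2/2$, so $\liminf\|y^k-x\|\ge\alpha r/(4L)$. Since $y^k-x$ is weakly null,

$$\liminf\|y^k\|^2\ge\|x\|^2+\Big(\frac{\alpha r}{4L}\Big)^2.$$

On the other hand, $|\hat y^k|_\Phi\le s+2\delta$ for large $k$, so $\limsup\|y^k\|\le\rho_\Phi(s+2\delta)+\delta$. Taking the supremum over $x$ and then the infimum over $\Phi$, we get

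$$(\rho(s+2\delta)+\delta)^2\ge\rho(s)^2+\Big(\frac{\alpha r}{4L}\Big)^2.$$

As $2\delta\rho(s+2\delta)+\delta^2\le2\delta(\rho(3)+1)$, this proves (4.2).

Taking $s=0$ and $\delta=1$ in (4.2) shows that $\mathrm{err}(1)<\infty$. Since $\gamma=0$ when $m=3$, we can fix $c>0$ such that

$$cr^{m-2}\le1,\qquad(\gamma+Lr)\,cr^{m-2}\le\alpha r^2/4\qquad(0\le r\le\mathrm{err}(1)).$$

For $j\ge0$, let $\delta_j=2^{-j}$, choose an error $r_j\ge\mathrm{err}(\delta_j)/2$ at level $\delta_j$, and put $\lambda_j=cr_j^{m-2}$. By monotonicity of $\mathrm{err}$, it suffices to prove that $\sum_j2^jr_j^m<\infty$.

Call $j$ *large* if $\gamma\delta_j\le\alpha r_j^2/4$ and $2\delta_j\le\lambda_j$. The other indices satisfy $r_j=O(\delta_j^{1/2})$, so their contribution to the sum is finite.

For a large $j$, apply (4.2) at the points $s=\lambda_j/2+2i\delta_j$ with $0\le i<\lceil\lambda_j/(4\delta_j)\rceil$. All these points are smaller than $\lambda_j$. Adding the inequalities gives

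$$2^jr_j^m\le C\,[F(2\lambda_j)-F(\lambda_j/2)],\tag{4.3}$$

with $C$ independent of $j$.

Group the large indices according to the integer $n\ge0$ for which $2^{-n-1}<\lambda_j\le2^{-n}$. By (4.3), each term of the $n$th group is at most $C\Delta_n$, where $\Delta_n=F(2^{1-n})-F(2^{-n-2})$. Within a group, the numbers $r_j$ differ by a factor of at most $2$. Hence the group is finite, and its sum is at most $2^{m+1}$ times its last term. Since $\sum_n\Delta_n\le3F(2)$, assertion (i) follows.

(ii) For $j\ge1$, put

$$\delta_j=2^{-j},\qquad c_j=\omega(2\delta_j)+\delta_j,\qquad\lambda_j=3c_j^{m-2}.$$

The hypothesis gives $\sum c_j^m/\delta_j<\infty$. In particular $c_j=O(\delta_j^{1/m})$, so $\sum c_j^2<\infty$. Therefore

$$\psi(s)=10\sum_{j\ge1}\frac{c_j^2}{\delta_j}\min\{s,\lambda_j+\delta_j\}$$

converges uniformly on $[0,\infty)$. It is bounded, continuous, concave and nondecreasing, and

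$$\psi(s+\delta_j)\ge\psi(s)+10c_j^2\qquad(0\le s\le\lambda_j).\tag{4.4}$$

Let $a,b,e_1,e_2,\ldots$ be orthonormal, let $H$ be the closed span of the $e_k$, and let $S=\max_j(\lambda_j+\delta_j+c_j)$. Define

$$D=\{sa+tb+w:\ s,t\in[0,S],\ w\in H,\ \|w\|^2\le\psi(s)\},\qquad G(x)=x+(m-3)a.$$

The set $D$ is closed, convex, bounded and separable, and $x^*=0$ solves (1.1).

Given $\delta\in(0,1]$, choose $j$ with $\delta_j\le\delta\le2\delta_j$, and write $c=c_j$, $\lambda=\lambda_j$. Put $\bar z=ca$ if $m=3$, and $\bar z=cb$ if $m=4$. Then $\bar z\in D$ and $\|\bar z\|=c\ge\omega(\delta)$. Set

$$z^k=\bar z+ce_k,\qquad C_k=\{y\in D+\delta B:\langle G(z^k),y-z^k\rangle\ge0\}.$$

By (4.4), $z^k+\delta_ja\in D$, so $z^k\in C_k$. For $y=sa+tb+w$ with $t\ge0$ and $w\in H$, direct computation gives, for both values of $m$,

$$\langle G(z^k),y-z^k\rangle\ge\frac{3c^2s}{\lambda}+c\langle e_k,w\rangle-2c^2.\tag{4.5}$$

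Let $y=sa+tb+w\in D$. If $s>\lambda$, then (4.5) shows that $y\in C_k$ for large $k$. If $s\le\lambda$, put $y^k=y+3ce_k$, so that $y^k\xrightarrow{w}y$. We have

$$\|w+3ce_k\|^2\to\|w\|^2+9c^2<\psi(s+\delta_j),$$

so $y^k+\delta_ja\in D$ for large $k$. Together with (4.5), this gives $y^k\in C_k$ for large $k$. Lemma 2.4 now provides polytopes with $z^k\in K_k\subset C_k$ that are weakly Mosco convergent to $D$.

For these data, (1.2) is a strongly convex minimization problem and has a unique solution $x^k$. Adding (2.2) with $v=z^k$ to the inequality $\langle G(z^k),x^k-z^k\rangle\ge0$, we obtain

$$\|x^k-z^k\|^2\le\varepsilon_k\mu_k(z^k)\to0.$$

Hence $x^k\xrightarrow{w}\bar z$. □

For example, $\delta^{1/4}(\log(e/\delta))^{-\theta}$ is a lower bound for the error of some problem satisfying (N) and (G) if and only if $\theta>1/4$.

**Remark 4.3.** Condition (N) is needed in (i). If it fails and $0\in D$, the proof of Theorem 3.1 with $\|a\|\to\infty$ gives $\mathrm{err}(0)=\infty$ for the identity mapping.

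In (ii), the inexactness may instead be placed entirely in the penalty functions. Let $X_k$ be a fixed closed ball containing $D+B$, and let $P_k=\operatorname{dist}(\cdot,K_k)$. Then $P_k(x^k)\to0$ implies $\liminf\langle G(z^k),x^k-z^k\rangle\ge0$, and again $x^k-z^k\to0$. The function $\langle G(x),y-x\rangle$ is concave in $x$, and the coercivity conditions of [17] are trivial on a ball. These data thus satisfy every hypothesis of [17, Theorem 3.1] except inequality (1.3).

**Remark 4.4.** The lower bound applies to any consistent method that uses only the current set. Fix $G$ as in (ii). Suppose that the $k$th output is $T_k(X_k)$, and that for each fixed polytope $K$ the points $T_k(K)$ converge to the solution on $K$.

The solution on $K_i$ is $z^i$, of norm $\sqrt2\,c$. Hence there are $0=k_0<k_1<\cdots$ with $\|T_{k_i}(K_i)\|\ge c$. Put $X_k=K_i$ for $k_{i-1}<k\le k_i$. This approximation has excess at most $\delta$, and $\limsup\|T_k(X_k)\|\ge\omega(\delta)$.

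## 5. Error bounds in Banach spaces

We return to an arbitrary infinite dimensional reflexive space. For $n\ge1$, define

$$\beta_n=\sup_{\{h_k\}}\ \inf\big\{\|h\|:\ h\in\operatorname{conv}\{h_{k_1},\ldots,h_{k_n}\},\ k_1<\cdots<k_n\big\},$$

where the supremum is over all weakly null sequences in $B^*$. Then $1=\beta_1\ge\beta_2\ge\cdots$. These numbers measure the Banach–Saks property of $E^*$ in the spirit of Partington [15], with convex combinations in place of arithmetic means. For $0<\delta<1$, put

$$\omega_0(\delta)=\inf_{n\ge1}\{\beta_n+n\delta\},\qquad\omega_1(\delta)=\inf_{n\ge1}\{\beta_n+\sqrt{n\delta}\}.$$

The proof below uses trees of weakly convergent sequences, a device familiar from the theory of the Szlenk index [18].

**Theorem 5.1.** *Let $0<\delta<1$.*

(i) *Suppose that* (G) *holds and $D\subset x^*+RB$. Then, for every $n$,*

$$\mathrm{err}(\delta)\le\frac L\alpha(2R\beta_n+3n\delta)+\sqrt{\frac{\gamma n\delta}{\alpha}}.\tag{5.1}$$

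*Consequently, $\mathrm{err}(\delta)\le C\omega_1(\delta)$, and $\mathrm{err}(\delta)\le C\omega_0(\delta)$ if $g^*=0$. The constant $C$ depends only on $\alpha,L,R,\gamma$.*

(ii) *Let $\gamma\in\{0,1\}$. There is a problem, depending on $\delta$, with $D\subset6B$, $G=J+g^*$, $\|g^*\|=\gamma$ and $x^*=0$, and there are polytopes $K_k\subset D+\delta B$, weakly Mosco convergent to $D$, with the following property. For $X_k=K_k$, $P_k=0$, $G_k=G$ and any parameters satisfying* (R)*, problem* (1.2) *is solvable, and every sequence of solutions satisfies*

$$\liminf\|x^k\|\ge\omega_\gamma(\delta)/16.$$

*This problem satisfies* (G) *with $\alpha=L=1$.*

*Proof.* (i) Let $r>0$ be an error at level $\delta$, and take $f,h_k$ from Lemma 4.1. Fix $\delta'>\delta$ and $M>2Lr$. We may assume that $\|h_k\|\le M$. Put

$$Q=\gamma+Lr,\qquad A=\alpha r^2-\gamma\delta-(n-1)Q\delta'.$$

We select indices $k_1<k_2<\cdots$ and points $x_I\in D$, for all $I\subset\mathbb N$ with $|I|\le n$, such that

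$$\langle f,x_I\rangle\le|I|Q\delta',\qquad\langle h_{k_i},x_I\rangle\ge A-|I|M\delta'\quad(i\in I).\tag{5.2}$$

Begin with $x_\emptyset=0$. Suppose that $k_1,\ldots,k_{j-1}$ and the points $x_I$ with $I\subset\{1,\ldots,j-1\}$ have been chosen. For each such $I$ with $|I|<n$, apply (2.1) at $x_I$ to get $y_I^k$ and $\hat y_I^k$. Then

$$\begin{aligned}
\limsup_k\langle f,\hat y_I^k\rangle&\le\langle f,x_I\rangle+Q\delta,\\
\liminf_k\langle h_{k_i},\hat y_I^k\rangle&\ge\langle h_{k_i},x_I\rangle-M\delta\qquad(i\in I),\\
\liminf_k\langle h_k,\hat y_I^k\rangle&\ge A-M\delta,
\end{aligned}$$

where the last line uses (4.1). There are finitely many such $I$, and $\delta'>\delta$. So for one sufficiently large $k_j$, all the points $x_{I\cup\{j\}}=\hat y_I^{k_j}$ satisfy (5.2).

If $|I|=n$ and $h\in\operatorname{conv}\{h_{k_i}:i\in I\}$, then $R\|h\|\ge\langle h,x_I\rangle\ge A-nM\delta'$. The definition of $\beta_n$ therefore gives $A-nM\delta'\le RM\beta_n$. Letting $\delta'\to\delta$ and $M\to2Lr$, we get

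$$\alpha r^2\le Lr(2R\beta_n+3n\delta)+\gamma n\delta,$$

which implies (5.1).

The bound by $\omega_0$ is immediate. For the bound by $\omega_1$, use $n\delta\le\sqrt{n\delta}$ when $n\delta\le1$. When $n\delta>1$, we have $\beta_n+\sqrt{n\delta}>1$, and (5.1) with $n=1$ suffices.

(ii) Put $\kappa=1/(1+\gamma)$, and let $N$ be the least positive integer with $(N\delta)^\kappa\ge\beta_N$. Since $\beta_1=1$, we have $N\ge2$. Set

$$n=N-1,\qquad b=(n\delta)^\kappa,\qquad c=b/2.$$

Then $b<\beta_n\le1$ and

$$\omega_\gamma(\delta)\le2(N\delta)^\kappa\le4b=8c.\tag{5.3}$$

Choose a weakly null sequence $h_k\in B^*$ all of whose $n$-term convex combinations have norm at least $b$. By separation and reflexivity, for each $I\subset\mathbb N$ with $|I|=n$ there is $w_I\in B$ with

$$\langle h_i,w_I\rangle\ge b\qquad(i\in I).\tag{5.4}$$

Since $b\le\|h_k\|\le1$, normalization preserves (5.4) and weak convergence to zero. We therefore assume that $\|h_k\|=1$.

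By a diagonal argument, pass to a subsequence of indices along which $w_{I\cup\{k\}}$ converges weakly for every $I$ of cardinality $n-1$, and call the limit $w_I$. Repeat this for the cardinalities $n-2,\ldots,0$. After relabelling, we have points $w_I\in B$ satisfying (5.4) for all $|I|\le n$, with $w_{I\cup\{k\}}\xrightarrow{w}w_I$ whenever $|I|<n$.

Take unit vectors $u^k$ with $\langle h_k,u^k\rangle=1$. We may assume that $u^k\xrightarrow{w}u$. Choose unit vectors $f\in E^*$ and $a\in E$ with $\langle f,u\rangle=0$ and $\langle f,a\rangle=1$. Discarding finitely many indices, we have $|\langle f,u^k\rangle|\le\delta$ for all $k$. Let $\pi x=x-\langle f,x\rangle a$, so that $\|\pi\|\le2$, and let $E_0$ be the closed span of $a$ and all $u^k,w_I$. Define

$$Z=B\cap E_0\cap\ker f,\qquad a_I=\pi(w_I-w_\emptyset)+|I|\delta a,\qquad D=\overline{\operatorname{conv}}\bigcup_{|I|\le n}(a_I+Z).$$

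Then $D$ is separable, $0\in Z\subset D\subset6B$, and $f\ge0$ on $D$. Hence $x^*=0$ solves (1.1) for $G=J+\gamma f$, with $g^*=\gamma f$, and (G) holds with $\alpha=L=1$.

Put $\nu=c^\gamma$, $z^k=cu^k$, and

$$C_k=\{y\in D+\delta B:\langle f+\nu h_k,y-z^k\rangle\ge0\}.$$

We have $\pi z^k\in Z$ and $\|z^k-\pi z^k\|\le\delta$, so $z^k\in C_k$. Also $z^k\xrightarrow{w}cu\in Z$, and

$$\langle f+\nu h_k,z^k\rangle\to\nu c=c^{1+\gamma}<\min\{n\delta,\nu b\}.\tag{5.5}$$

Let $y\in a_I+Z$. If $|I|=n$, then $\langle f+\nu h_k,y\rangle\to n\delta$, so $y\in C_k$ for large $k$ by (5.5). If $|I|<n$, put

$$y^k=y+\pi(w_{I\cup\{k\}}-w_I)\qquad(k\notin I).$$

Then $y^k\xrightarrow{w}y$ and $y^k+\delta a\in a_{I\cup\{k\}}+Z\subset D$. Moreover, $\langle f,y^k\rangle\ge0$, and (5.4) together with $h_k\xrightarrow{w}0$ gives $\liminf\langle h_k,y^k\rangle\ge b$. By (5.5), $y^k\in C_k$ for large $k$. Lemma 2.4 provides polytopes with $z^k\in K_k\subset C_k$ that are weakly Mosco convergent to $D$.

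Any minimizer of the continuous convex function $\frac12\|\cdot\|^2+\gamma f+\varepsilon_k\mu_k$ on $K_k$ solves (1.2). Let $x^k$ be any solutions.

If $\gamma=0$, then $x^k\in C_k$ gives $2\|x^k\|\ge\langle f+h_k,z^k\rangle\to c$.

If $\gamma=1$, write $g^k=f+j^k$ with $j^k\in J(x^k)$, and note that $ch_k\in J(z^k)$. Adding (2.2) with $v=z^k$ to the inequality defining $C_k$, we obtain

$$(\|x^k\|-c)^2\le\langle j^k-ch_k,x^k-z^k\rangle\le\varepsilon_k\mu_k(z^k)\to0.$$

In both cases $\liminf\|x^k\|\ge c/2$, and (5.3) completes the proof. □

**Corollary 5.2.** *The following hold for $0<\delta<1$.*

(i) *Let $1<p<\infty$. Put $q=p$ if $E=\ell_p$, and $q=\max\{p,2\}$ if $E=L^p(0,1)$. Then $\omega_0(\delta)\asymp\delta^{1/(q+1)}$ and $\omega_1(\delta)\asymp\delta^{1/(q+2)}$.*

(ii) *In every infinite dimensional reflexive space, $\omega_0(\delta)\ge\delta^{1/2}$ and $\omega_1(\delta)\ge\delta^{1/3}$.*

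(iii) *Either both functions are $O(\delta^\theta)$ for some $\theta>0$, or both are at least $1$ for all $\delta$. The second case occurs when $E$ is the $\ell_2$-sum of the spaces $\ell_p$, $p=2,3,\ldots$.*

*Proof.* (i) Let $q'=q/(q-1)$. There is a constant $C$ such that

$$\limsup\|h+h_k\|^{q'}\le\|h\|^{q'}+C$$

for all $h\in E^*$ and all weakly null $h_k\in B^*$. For $E=\ell_p$ this follows by approximating $h$ by finitely supported vectors. For $E=L^p$ it follows from the $q'$-uniform smoothness of $E^*$: for each $h$ there is $x_h\in E$ with $\|h+h'\|^{q'}\le\|h\|^{q'}+\langle h',x_h\rangle+C\|h'\|^{q'}$ for all $h'$ [19].

Choosing $n$ terms successively and averaging them gives $\beta_n\le C'n^{-1/q}$. Conversely, $E^*$ contains an isometric copy of $\ell_{q'}$, whose unit vectors give $\beta_n\ge n^{-1/q}$. It remains to optimize in $n$.

(ii) A normalized weakly null sequence has a basic subsequence with basis constant at most $2$ [6]. Its coefficient functionals have norm at most $4$, so $\beta_n\ge1/(4n)$. Both bounds follow from the inequality of arithmetic and geometric means.

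(iii) We use the usual blocking argument. Given $\eta>0$, a weakly null sequence in $B^*$ has successive $l$-term convex blocks of norm at most $\beta_l+\eta$. These blocks are again weakly null, and hence $\beta_{ln}\le\beta_l\beta_n$. If some $\beta_l<1$, then $\beta_n$ is bounded by a constant times a negative power of $n$, which gives the first case. Otherwise $\beta_n=1$ for all $n$, which gives the second. For the stated sum, $\beta_n\ge n^{-1/p}$ for every $p$, so $\beta_n=1$. □

**Remark 5.3.** Under (N) and (G), Theorem 3.1(ii) and Lemma 4.1 give $\mathrm{err}(0)=0$ in every reflexive space. For approximations of excess zero, the weak convergence obtained in [17] thus becomes norm convergence, without (A₂). By Theorem 5.1, this conclusion is stable under a small excess, uniformly over bounded problems with given constants, exactly when $\beta_n\to0$. By Corollary 5.2(ii), the rate $\delta^{1/2}$ of two-sided approximation [2, 7] is not the worst-case rate in any infinite dimensional reflexive space once $g^*\ne0$ is allowed.
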